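# Online Truncated Regression and Its Application to Reinforcement Learning Among Obstacles

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how the shape of the state space affects the cost of exploring a linearly parameterized Markov Decision Process (MDP). The next state is normal with variance $\sigma^2$, conditioned to lie in a known region. In the plane, under a mild thickness condition, exactly two behaviors occur as $\sigma\to0$. If the region is a convex set with disjoint circular holes, the sample complexity is polylogarithmic in $1/\sigma$, as it is without obstacles. For every other region, the worst-case sample complexity is $\sigma^{-4}$ up to logarithmic factors, once there are logarithmically many features. In higher dimensions, an ellipsoidal obstacle is of the first kind if its two shortest axes are equal, and of the second kind otherwise.

## Introduction

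Strehl and Littman (2007) showed that a reinforcement-learning (RL) agent can efficiently explore a continuous MDP whose next state is $M\phi(x,u)$ plus normal noise, where $\phi$ is a known feature map and $M$ is an unknown matrix. Kakade et al. (2020) later proved that the noise level $\sigma$ need enter only through a logarithm, so nearly deterministic systems are hardly more difficult than noisy ones. Both papers let the state range over all of $\mathbb R^d$. Truncated normal distributions appear in a footnote of the first, with the cut placed too far out to matter.

Physical agents move among walls and obstacles, where the cut does matter. Suppose that the noise is redrawn until the next state lies in a known region $K$. *For which regions does exploration remain as cheap as in open space?* The natural guess is the convex ones, and it is wrong. A circular obstacle in the plane costs nothing, while a noncircular ellipse, however slight its eccentricity, costs about $\sigma^{-4}$ samples. We classify all thick planar regions and show that no intermediate power occurs. In three dimensions, a rugby ball is free and a lentil is not.

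The reason is that a mean inside an obstacle produces a state near the closest free point, and this state says little about how deep the mean was. If the closest point can jump from one wall to another, the depth must be learned to precision $\sigma^2$. Inside a disc the only ambiguous point is the center. As the mean approaches it, the state spreads gradually around the circle and warns the learner.

The paper has three parts. Section 1 gives a regression algorithm for truncated outputs that knows when its predictions are accurate. Section 2 determines how the cost of this problem depends on the region. Section 3 carries the upper and lower bounds over to RL.

# 1 Online Truncated Regression

Fix a closed set $K\subseteq\mathbb R^d$ of positive volume and $0<\sigma\le1$. Let $P_\mu$ be the distribution $\mathcal N(\mu,\sigma^2I)$ conditioned on $K$. We write TV for total variation distance and KL for relative entropy. The following definitions adapt the KWIK ("knows what it knows") problem of Strehl and Littman (2007).

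**Definition 1 (KWIK Truncated Regression Problem)** *An unknown $d\times n$ matrix $M$ has Frobenius norm at most $B$. The learner knows $K$, $\sigma$ and $B$. At each time $t$ it receives an adaptively chosen $\phi_t\in\mathbb R^n$ with $\|\phi_t\|\le1$. It outputs a distribution or $\emptyset$, and then observes a fresh sample $y_t\sim P_{M\phi_t}$.*

**Definition 2** *Given $\epsilon,\delta\in(0,1)$, an algorithm is **admissible with sample complexity** $\zeta$ if, with probability at least $1-\delta$:*

1. *every distribution it outputs is within $\epsilon$ of $P_{M\phi_t}$ in TV, and*
2. *it outputs $\emptyset$ at most $\zeta$ times.*

## 1.1 Solution

Our bounds depend on the region through two known numbers $W$ and $S\ge1$. For all $\|\mu\|\le3B$, we require under $P_\mu$ that $E\|y\|^2\le W^2$ and that

$$|EX^3|\le S\,(EX^2)^{3/2}\quad\text{for every affine function } X(y) \text{ with } EX=0. \tag{1}$$

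Identify $d\times n$ matrices with vectors in $\mathbb R^D$, where $D=nd$, and write $\|z\|_\Sigma^2=z^T\Sigma z$. The algorithm keeps an estimate $\hat M$ and a $D\times D$ matrix $\Sigma$. For an input $\phi$, define

$$g(y,y')=\frac{(y-y')\phi^T}{\sigma^2},\qquad U(\phi)=E\min\{1,\|g(y,y')\|^2_{\Sigma^{-1}}\}, \tag{2}$$

where $y,y'$ are drawn independently from $P_{\hat M\phi}$. Let $U^*(\phi)$ be the same expectation with both drawn from $P_{M\phi}$.

---

**Algorithm 1** KWIK Truncated Regression

0. **Inputs:** $\alpha,\eta$.
1. Set $\hat M=0$ and $\Sigma=\Sigma_0:=I/(2B^2)$.
2. **For** $t=1,2,\dots$: if $U(\phi_t)<\alpha$, output $P_{\hat M\phi_t}$. Otherwise output $\emptyset$ and call UPDATE$(\phi_t,y_t)$.

UPDATE$(\phi,y)$:

3. Draw $y'\sim P_{\hat M\phi}$. Set $g=g(y,y')$ and $\bar g=g/\max\{1,\|g\|_{\Sigma^{-1}}\}$.
4. Add $(\eta/3)\bar g\bar g^T$ to $\Sigma$.
5. Replace $\hat M$ by the projection, in the norm $\|\cdot\|_\Sigma$, of $\hat M+\eta\Sigma^{-1}\bar g$ onto the Frobenius ball of radius $B$.

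---

Throughout, $\tilde O$ hides polylogarithmic factors in all parameters, including $1/\sigma$.

**Theorem 1** *For suitable $\alpha$ and $\eta$, Algorithm 1 is admissible with sample complexity $\tilde O(D^2(\epsilon^{-2}+S^2))$.*

The update compares a real output with a simulated one. Given the unordered pair, the question of which one is real is a logistic regression problem in which $K$ does not appear. The estimator is therefore valid for every region. The shape matters when the learner uses simulated outputs to decide whether it is uncertain.

## 1.2 Analysis

The first lemma justifies that decision. Define $\psi(\beta)=\min\{1,\sqrt{6\beta}+48S^2\beta\}$.

**Lemma 1** *Let $\|\mu\|,\|\mu'\|\le B$ and $Z=\langle\mu'-\mu,y-y'\rangle/\sigma^2$, with $y,y'\sim P_\mu$ independent. Suppose $E\min\{1,Z^2\}\le\beta$. If $\beta<1/(48S^2)$, then $\mathrm{KL}(P_\mu\|P_{\mu'})\le12\beta$. In all cases, $\mathrm{TV}(P_\mu,P_{\mu'})\le\psi(\beta)$.*

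**Proof:** Assume $\mu\ne\mu'$. Let $Y=\langle\mu'-\mu,y-Ey\rangle/\sigma^2$, $A(t)=\ln Ee^{tY}$ and $r^2=A''(0)$. Reweighting $P_\mu$ by $e^{tY}$ gives $P_{\mu+t(\mu'-\mu)}$. By (1), $(A'')^{-1/2}$ is therefore $S/2$-Lipschitz on $[-1,1]$. For $|t|\le t_0:=\min\{1,1/(2Sr)\}$ it follows that $A''(t)\le2r^2$ and $A(t)\le r^2t^2$. Hence

$$E\cosh(t_0Z)\le e^{2r^2t_0^2}\le1+3r^2t_0^2.$$

Since $EZ^2=2r^2$, the series for $\cosh$ gives $EZ^4\le48r^2/t_0^2$. With $\lambda=t_0^2/12$,

$$\beta\ge E[\lambda Z^2-\lambda^2Z^4/4]\ge\lambda r^2=\tfrac1{12}\min\{r^2,1/(4S^2)\}.$$

If $\beta<1/(48S^2)$, this forces $t_0=1$ and $r^2\le12\beta$. The divergence equals $A(1)\le r^2$, and Pinsker's inequality bounds TV. Otherwise $\psi(\beta)=1$. $\square$

We will use a standard fact. For adapted variables $z_i\in[0,1]$, with probability at least $1-\delta'$, all partial sums satisfy

$$\textstyle\sum_iE[z_i\mid\text{past}]\le2\sum_iz_i+2\ln(1/\delta'). \tag{3}$$

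It follows from $e^{-z}\le1-z/2$ and Ville's inequality for nonnegative supermartingales.

**Lemma 2** *Fix $m\ge1$ and set*

$$\iota=\ln\frac3\delta+\ln\Big(1+\frac{8mB^2W^2}{\sigma^4\delta}\Big),\qquad\eta=\frac1{16D\iota},\qquad\Gamma=520D^2\iota^2.$$

*Suppose each decision to call UPDATE is made before $y$ is seen. With probability at least $1-\delta$, the following hold through the first $m$ calls:*

1. *$\ln(\det\Sigma/\det\Sigma_0)\le D\iota$.*
2. *The values $\max\{U(\phi),U^*(\phi)\}$ just before the calls sum to at most $\Gamma$.*
3. *$\|M-\hat M\|_\Sigma\le1$.*

**Proof:** Each step uses failure probability $\delta/3$.

**Step 1** Each call has $E\|g\|^2\le4W^2/\sigma^4$. By Markov's inequality, $\sum\|g\|^2\le12mW^2/(\sigma^4\delta)$. Every eigenvalue of $\Sigma_0^{-1}\Sigma$ is then at most $e^\iota$.

**Step 2** Let $\rho=\|\bar g\|_{\Sigma^{-1}}\le1$, measured before line 4. A call multiplies $\det\Sigma$ by $1+\eta\rho^2/3\ge e^{\eta\rho^2/4}$, so $\sum\rho^2\le4D\iota/\eta$. The function $\min\{1,\|g(y,y')\|_{\Sigma^{-1}}\}$ satisfies the triangle inequality, so $U$ and $U^*$ are both at most $4E[\rho^2\mid\text{past}]$. By (3), the sum in question is at most $4(128D^2\iota^2+2\iota)\le\Gamma$.

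**Step 3** Put $a=\langle M-\hat M,g\rangle$ and $\bar a=\langle M-\hat M,\bar g\rangle$. Projection does not increase the distance to $M$. Expanding the square therefore shows that a call increases $\|M-\hat M\|_\Sigma^2$ by at most

$$\eta(\bar a^2/3-2\bar a)+\eta^2\rho^2.$$

If $p,\hat p$ are the densities of $y,y'$, then $e^a=p(y)\hat p(y')/(p(y')\hat p(y))$. Thus, given the past and the unordered pair $\{y,y'\}$, the value $|\bar a|$ is fixed, and the odds of a positive sign are $e^{|a|}\ge e^{|\bar a|}$. While claim 3 holds we have $|\bar a|\le1$, so conditionally

$$Ee^{-\bar a/2}\le1/\cosh(\bar a/2)\le e^{-\bar a^2/12}.$$

Hence $\exp\sum(\bar a^2/12-\bar a/2)$, stopped at the first violation of claim 3, is a supermartingale. Ville's inequality gives $\sum(\bar a^2/3-2\bar a)\le4\iota$ up to and including that call. But then $\|M-\hat M\|_\Sigma^2\le\frac12+4\eta\iota+4\eta D\iota\le1$, so no violation occurs. $\square$

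**Proof:** (of Theorem 1) Take $\alpha=\min\{\epsilon^2/6,1/(48S^2)\}$, and let $m$ be the least integer with $m\alpha>\Gamma$. On the event of Lemma 2, there are fewer than $m$ outputs of $\emptyset$, since each has $U\ge\alpha$. Claim 3 therefore holds forever and gives $|\langle M-\hat M,g\rangle|\le\|g\|_{\Sigma^{-1}}$. Lemma 1, with $\mu=\hat M\phi_t$ and $\beta=U(\phi_t)$, and Pinsker's inequality bound the error of every prediction by $\sqrt{6\alpha}\le\epsilon$. $\square$

## 1.3 Notes

We do not assume that the untruncated distribution gives $K$ appreciable probability. This probability is $e^{-\Omega(1/\sigma^2)}$ when the mean is a constant distance from $K$.

The algorithm stores $O(D^2)$ numbers. We treat $U$, which is the mean of a bounded variable under a known distribution, as exactly computable.

## 1.4 Related Work

Daskalakis et al. (2019) use simulated outputs to form gradients for truncated regression. Plevrakis (2021), whose method is closest to ours, combines them with the online Newton step of Hazan et al. (2007) to handle dependent data. Their guarantees depend on a lower bound for the probability of $K$ on most inputs. Conditioning on an unordered pair to cancel an unknown factor is a classical device (Liang & Qin, 2000). Condition (1) is self-concordance of the log-partition function (Nesterov & Nemirovskii, 1994), variants of which are widely used for bandits (Liu et al., 2024).

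# 2 The Shape of the Region

In this section, $c$ and $C$ denote positive constants that may depend on $K$ and $B$, but not on $\sigma$ or $n$. We write $\mathbb B(z,\varrho)$ for a ball. Call $K$ **thick** if $\mathrm{vol}(K\cap\mathbb B(z,\varrho))\ge c\varrho^d$ for all $z\in K$ and $\varrho\le1$. Closures of bounded Lipschitz domains and complements of bounded open convex sets are thick.

**Definition 3** *The region $K$ is*

- ***perforated*** *if $d=2$ and $K$ is a closed convex set with a family of pairwise disjoint open discs removed from its interior (the family may be empty or infinite);*
- ***axial*** *if its complement is a union of open balls whose centers lie in one affine subspace of codimension two;*
- ***forked*** *if some point of $\mathbb R^d$ has exactly two nearest points in $K$.*

## 2.1 Classification

Let $L=\ln(1/\sigma)$ and

$$T(n,\sigma)=(\sigma L)^{-4(n-2)/(n+2)}.$$

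This grows as a power of $1/\sigma$ already for $n=3$, and it is of order $(\sigma L)^{-4}$ for $n\ge L$. Our main result follows.

**Theorem 2** *Let $K$ be thick. Then one may take $W=O(1)$, and:*

*(a) One may take $S=O(\sigma^{-2})$, giving sample complexity $\tilde O(D^2(\epsilon^{-2}+\sigma^{-4}))$.*

*(b) If $K$ is perforated or axial, one may take $S=O(1)$, giving sample complexity $\tilde O(D^2/\epsilon^2)$.*

*(c) If $K$ is forked, there are $B_0,\sigma_0>0$ such that, for $B\ge B_0$, $\sigma\le\sigma_0$ and $n\ge3$, every admissible algorithm with $\epsilon=1/4$ and $\delta=1/8$ has sample complexity at least $cT(n,\sigma)$.*

*(d) If $d=2$, then $K$ is perforated or forked.*

For example, let the obstacle be the ellipsoid $\sum a_iy_i^2<1$, with $a_1\ge a_2\ge\dots\ge a_d>0$. If $a_1>a_2$, its center has exactly two nearest free points, so (c) applies. If $a_1=a_2$, the obstacle is

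$$a_1\|y\|^2<1+\textstyle\sum_{i\ge3}(a_1-a_i)y_i^2.$$

The right side is a supremum of affine functions of $y_3,\dots,y_d$. Each of these defines a possibly empty ball centered on $\{y_1=y_2=0\}$, so (b) applies.

## 2.2 Analysis

Let $\Pi(\mu)$ be the set of points of $K$ nearest to $\mu$, and put

$$w_\mu(y)=\tfrac12\big(\|y-\mu\|^2-\mathrm{dist}(\mu,K)^2\big).$$

The density of $P_\mu$ on $K$ is proportional to $e^{-w_\mu/\sigma^2}$. If $X$ is affine with unit gradient, $z\in K$ and $\varrho\le1$, thickness gives

$$\int_{K\cap\mathbb B(z,\varrho)}X^2\ge c\varrho^d\big(X(z)^2+\varrho^2\big). \tag{4}$$

Indeed, the slab $|X|\le c\varrho$ contains at most half the volume of the domain, and if $|X(z)|\ge2\varrho$ then $|X|\ge|X(z)|/2$ throughout it. In the next three proofs, $X$ is affine with unit gradient and has mean zero under $P_\mu$.

**Lemma 3** *Every thick region admits $W=O(1)$ and $S=O(\sigma^{-2})$.*

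**Proof:** Let $\|\mu\|\le3B$. A ball of radius $\sigma^2$ about a nearest point shows that $\int_Ke^{-w_\mu/\sigma^2}\ge c\sigma^{2d}$. Since $w_\mu$ grows quadratically, there is a constant $C_1$ such that $\{\|y\|>C_1\}$ has probability at most $1/2$ and contributes $O(\sigma^4)$ to $E(1+\|y\|^3)$. This bounds $W$.

Let $p$ be the density of $P_\mu$. For $z\in K$ with $\|z\|\le C_1$, we have $p\ge cp(z)$ on $K\cap\mathbb B(z,\sigma^2)$. By (4), $\int_{\mathbb B(z,\sigma^2)}X^2p\ge c\sigma^{2d+4}p(z)$. Integrating over $z$ gives $EX^2\ge c\sigma^4$. Therefore

$$E|X|^3\le CEX^2+C\sigma^4\le C\sigma^{-2}(EX^2)^{3/2}.\qquad\square$$

The next two lemmas uncover convexity in regions that are not convex.

**Lemma 4** *Every thick perforated region admits $S=O(1)$.*

**Proof:** Fix $\mu$ and $p\in\Pi(\mu)$. Write $r=\|p-\mu\|$, $w=w_\mu$ and $K_h=\{y\in K:w(y)\le h\}$, which is the intersection of $K$ with a closed disc. The boundary circle of every hole lies in $K$.

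**Step 1** We show that $K_h$ is connected. Otherwise, split it into two disjoint nonempty compact parts and take a closest pair of points, one from each. The open segment between them misses $K$, so it lies in a single hole. Both points then lie on that hole's circle. A circle meets a disc in a connected set, which is a contradiction.

**Step 2** We show that, for $\lambda\ge1$,

$$p+(K_{\lambda h}-p)/\lambda\subseteq\mathrm{conv}\,K_h. \tag{5}$$

Let $z=p+(y-p)/\lambda$ with $y\in K_{\lambda h}$. If $z\in K$, convexity of $w$ gives $z\in K_h$. Otherwise $z$ lies in a hole with center $o$ and radius $\varrho$. The function $\tilde w(x)=w(x)-(\|x-o\|^2-\varrho^2)/2$ is affine, is at most $w$ on $K$, and equals $w$ on the hole's circle. Thus $\tilde w(z)\le h$. A line through $z$ on which $\tilde w$ is constant meets the circle in two points of $K_h$, and $z$ lies between them.

**Step 3** Let $\ell=\sigma^2/(r+\sigma)$, and let $\nu$ be the measure $e^{-w/\sigma^2}dy$ on $K$. Every point of $K_{\lambda\sigma^2}$ is within $2\lambda\ell$ of the circle of radius $r$ about $\mu$. By Step 1, the radial projection of $K_{\sigma^2}$ onto this circle is an arc $I$ containing $p$. (If $r=0$, take $I=\{p\}$.) Put

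$$\Delta=\ell+\mathrm{length}(I),\qquad\omega=\ell+\max_I|X|.$$

By (5), on $K_{\lambda\sigma^2}$ we have $\|y-p\|\le2\lambda\Delta$ and $|X|\le4\lambda\omega$. In particular, this set has area at most $C\lambda^2\Delta\ell$. Summing over $\lambda=1,2,\dots$ with weights $e^{1-\lambda}$ gives

$$\nu(K)\le C\Delta\ell,\qquad\int|X|^3d\nu\le C\omega^3\Delta\ell.$$

**Step 4** Each $a\in I$ is within $2\ell$ of some $z\in K_{\sigma^2}$, and $w\le3\sigma^2$ on $\mathbb B(z,\ell)$. By (4),

$$\int_{\mathbb B(a,3\ell)}X^2d\nu\ge c\ell^2\big(X(a)^2+\ell^2\big).$$

Average this over a uniform $a\in I$. Any fixed point lies in $\mathbb B(a,3\ell)$ with probability at most $C\ell/\Delta$. Also, the average of $X^2$ over $I$ is at least $c\max_IX^2$. To see this, cut $I$ into four equal arcs and let $t$ be the tangent of half the angle from an arc's midpoint. Then $(1+t^2)X$ is a quadratic in $t$, and the mean square of a quadratic on an interval is comparable to its largest square.

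We obtain $\int X^2d\nu\ge c\omega^2\Delta\ell$. With Step 3,

$$\frac{E|X|^3}{(EX^2)^{3/2}}=\frac{\nu(K)^{1/2}\int|X|^3d\nu}{(\int X^2d\nu)^{3/2}}\le C.\qquad\square$$

For axial regions we use two inequalities of Carbery and Wright (2001). If $\nu$ is a log-concave probability measure and $F$ is a polynomial of degree at most two with $\|F\|_{L^1(\nu)}>0$, then for all $s>0$, with an absolute constant $C$,

$$\|F\|_{L^6(\nu)}\le C\|F\|_{L^1(\nu)},\qquad\nu\big(|F|\le s\|F\|_{L^1(\nu)}\big)\le C\sqrt s. \tag{6}$$

**Lemma 5** *Every axial region admits an absolute constant $S$.*

**Proof:** Choose coordinates $y=(y_1,y_2,z)$ so that the centers lie in $\{y_1=y_2=0\}$ and $\mu_2=0$. Consider $\zeta=(t,y_1,z)$, where $t=\|y\|^2$. Avoiding one of the balls is a linear constraint on $\zeta$. The function $a(\zeta)=t-y_1^2-\|z\|^2=y_2^2$ is concave, and the Gaussian exponent is affine in $\zeta$. The change of variables has Jacobian $2\sqrt a$. Hence the law $P$ of $\zeta$ satisfies $dP\propto a^{-1/2}d\nu$ for a log-concave probability measure $\nu$.

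Let $a_0$ be the median of $a$ under $\nu$. Marginals of log-concave functions are log-concave, so $s\mapsto\nu(a\ge s)$ is log-concave. It equals 1 at zero, which gives $\nu(a<sa_0)\le1-2^{-s}\le s$ for $s\le1$. Thus $\int a^{-3/4}d\nu\le Ca_0^{-3/4}$, while $\int a^{-1/2}d\nu\ge a_0^{-1/2}/2$. It follows that $\|dP/d\nu\|_{L^{3/2}(\nu)}\le C$.

For quadratic $F$, Hölder's inequality and (6) now give

$$E_PF^2\le C\|F\|_{L^1(\nu)}^2,\qquad P\big(|F|\le s\|F\|_{L^1(\nu)}\big)\le Cs^{1/6}.$$

Taking $s$ to be a small constant yields $E_PF^2\le C(E_P|F|)^2$.

Write $X=A(\zeta)+\theta y_2$ with $A$ affine, and take $F=A^2+\theta^2a$. The sign of $y_2$ is uniform given $\zeta$, so $EF=EX^2$. Since $X^4\le4F^2$, we get $EX^4\le C(EX^2)^2$, which implies (1). $\square$

The remaining arguments use the convex function

$$f(\mu)=\max_{y\in K}\big(\langle\mu,y\rangle-\|y\|^2/2\big).$$

The maximum is attained exactly on $\Pi(\mu)$, so $\partial f(\mu)=\mathrm{conv}\,\Pi(\mu)$. For $y\in K$, the definition gives

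$$f(\mu')\ge f(\mu)+\langle\mu'-\mu,y\rangle-w_\mu(y). \tag{7}$$

We show that a forked region has a line of means along which the output barely changes and then jumps.

**Lemma 6** *Let $K$ be thick and forked. There are a point $\mu_0$, a unit vector $v$, a set $G$ and constants $r,C_0>0$ such that, for small $\sigma$ and $s_0=C_0\sigma^2L$:*

1. *$P_{\mu_0+s_0v}(G)\ge7/8$.*
2. *For $s,s'\in[s_0,r/2]$, we have $P_{\mu_0-sv}(G)\le1/8$ and $\mathrm{KL}(P_{\mu_0-sv}\|P_{\mu_0-s'v})\le CL^2(s-s')^2$.*

**Proof:**

**Step 1** We first move to a point whose nearest-point sphere does not osculate $K$. Translate so that the two nearest points of the given point $\mu^*$ are $\pm e$. Then $\mu^*\in e^\perp$. For $b\in e^\perp$, let $F(b)=\min_tf(b+te)$. Since $f(b+te)\ge f(\mu^*)+|t|\|e\|^2$, the function $F$ is finite and convex, and the minimizing $t$ tends to zero as $b\to\mu^*$.

By Alexandrov's theorem, a convex function has a second-order expansion almost everywhere. Choose such a point $b$ close to $\mu^*$, and let $\mu_0=b+te$ attain the minimum. All of $\Pi(\mu_0)$ is close to $\{e,-e\}$. By optimality of $t$, its convex hull meets $e^\perp$. So it contains a point $p$ near $-e$ and a point $q$ near $e$. Write $w=w_{\mu_0}$.

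For $y\in K$ near $p$, let $z(y)$ be the point where the segment $[y,q]$ crosses $e^\perp$. The corresponding convex combination of (7) at $y$ and at $q$ gives

$$F(b+h)\ge F(b)+\langle h,z(y)\rangle-w(y)\qquad(h\in e^\perp).$$

Taking $y=p$ shows that $\nabla F(b)=z(p)$, so $F(b+h)\le F(b)+\langle h,z(p)\rangle+C\|h\|^2$ for small $h$. The choice $h=(z(y)-z(p))/(2C)$ yields

$$w(y)\ge c\|z(y)-z(p)\|^2\ge c\,\mathrm{dist}(y,\text{line }pq)^2.$$

**Step 2** Let $r=\|\mu_0-p\|$, $v=(\mu_0-p)/r$ and $X(y)=\langle v,y-p\rangle$. Then

$$rX=\|y-p\|^2/2-w. \tag{8}$$

In particular $X(q)>0$, so $X$ is nonconstant on the line $pq$. Step 1 therefore gives $\|y-p\|^2\le C(X^2+w)$ for $y\in K$ near $p$. Substituting in (8) and absorbing the $X^2$ term, we find $r_1>0$ such that $|X|\le Cw$ on $K\cap\mathbb B(p,r_1)$. Set $G=\{X>X(q)/2\}$.

**Step 3** The distribution $P_{\mu_0-sv}$ has weight $e^{-(w+sX)/\sigma^2}$ on $K$. The ball $\mathbb B(p,\sigma^2)$ shows that the total weight is at least $c\sigma^{2d}$. For $s\in[s_0,r/2]$, (8) gives

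$$w+sX\ge w/2+s_0\|y-p\|^2/(2r).$$

If $C_0$ is large, the weight is thus at most $\sigma^{2d+4}e^{-w/4}$ wherever $w>s_0$ or $\|y-p\|>r_1$. Elsewhere $|X|\le Cs_0$. Hence $EX^2\le C\sigma^4L^2$ for all such $s$.

Markov's inequality now bounds the probability of $G$. In a one-parameter exponential family, KL is at most half the squared parameter difference times the largest intermediate variance. The parameter difference here is $(s-s')/\sigma^2$, which proves claim 2.

**Step 4** The distribution $P_{\mu_0+s_0v}$ has weight $e^{-w/\sigma^2+C_0LX}$. The ball $\mathbb B(q,\sigma^2)$ carries weight at least $c\sigma^{2d-C_0X(q)}$. The complement of $G$ carries at most $C\sigma^{-C_0X(q)/2}$. Taking $C_0X(q)>4d$ proves claim 1. $\square$

**Lemma 7** *A thick planar region that is not forked is perforated.*

**Proof:** Let $J$ be the closed convex hull of $K$, and call $\mathrm{conv}\,\Pi(\mu)$ the *cell* of $\mu$. The convex conjugate $f^*$ is finite on $\mathrm{conv}\,K$, and $\mu\in\partial f^*(x)$ exactly when $x$ lies in the cell of $\mu$. Cells of distinct points have disjoint interiors, by monotonicity of $\partial f$. Three points on a circle are not collinear, so only countably many $\mu$ have three or more nearest points.

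Let $\Omega$ be a component of $\mathrm{int}\,J\setminus K$. For $x\in\Omega$, every $\mu\in\partial f^*(x)$ has at least two nearest points, and hence at least three. The set $\partial f^*(x)$ is nonempty, convex and countable, so it is a single point. Thus $\nabla f^*$ is continuous on $\Omega$ with countable range, and it equals a constant $\mu$. The interior of the cell of $\mu$ contains $\Omega$, is connected, and misses $K$. It therefore equals $\Omega$.

Suppose that some $x\in\partial J$ is not in $K$. Then $x$ is on the boundary of such an $\Omega$, so it lies strictly between two points $p,q\in\Pi(\mu)$. A supporting line of $J$ at $x$ contains $p$ and $q$. Moving $\mu$ along the outer normal of this line leaves exactly $p$ and $q$ as nearest points, which is a contradiction.

Hence $\partial J\subseteq K$, and so $\partial\Omega\subseteq K$ for every component $\Omega$. The boundary of its cell then contains no chord, so $\Omega$ is a disc. $\square$

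**Proof:** (of Theorem 2) Parts (a), (b) and (d) follow from Theorem 1 and Lemmas 3, 4, 5 and 7. We prove (c).

**Step 1** Let $h=\frac12(\sigma L)^{8/(n+2)}$. Take a maximal set of unit vectors $e_1,\dots,e_N\in\mathbb R^{n-1}$ at pairwise distance at least $\sqrt{2h}$. Balls of this radius about them cover the sphere, so their projections cover the unit ball of $\mathbb R^{n-2}$. Hence $N\ge(2h)^{-(n-2)/2}=T(n,\sigma)$.

Put $\phi_j=(1,e_j)/\sqrt2$. In the notation of Lemma 6, define

$$M_0=\sqrt2\,[\,\mu_0-s_0v,\ \ 0\,],\qquad M_i=\sqrt2\,\big[\,\mu_0+s_0(1-2/h)v,\ \ (2s_0/h)ve_i^T\,\big].$$

Then $M_0\phi_j=\mu_0-s_0v$ and $M_i\phi_i=\mu_0+s_0v$. For $j\ne i$, we have $M_i\phi_j=\mu_0-sv$ with $s\in[s_0,4s_0/h]$. As $\sigma\to0$, $s_0/h\to0$ uniformly in $n\ge3$. For small $\sigma$, all the matrices therefore have norm at most $B_0=\sqrt2\|\mu_0\|+1$, and Lemma 6 gives

$$\mathrm{KL}(P_{M_0\phi_j}\|P_{M_i\phi_j})\le C(\sigma L)^4/h^2\le C/T(n,\sigma)\qquad(j\ne i). \tag{9}$$

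Choose $k=\lfloor cT(n,\sigma)\rfloor$ so that $k\le N/16$ and $k$ times the bound (9) is at most $1/32$.

**Step 2** Present $\phi_1,\dots,\phi_k$ in order. By Pinsker's inequality, the data before time $i$ under $M_0$ and under $M_i$ are within $1/8$ in TV. The two correct answers at time $i$ are at least $3/4$ apart, so no prediction is accurate for both. Under $M_0$, the algorithm thus predicts at time $i$ with probability at most $2\delta+1/8=3/8$. Its expected number of outputs of $\emptyset$ is at least $5k/8$ and at most $\zeta+k/8$. Hence $\zeta\ge k/2$. $\square$

## 2.3 Related Work

For convex $K$ in any dimension, (1) holds with $S=2$ by the moment inequality for log-concave variables of Bubeck and Eldan (2015). Our contribution concerns nonconvex regions. The Bunt–Motzkin theorem says that every such region has a point with several nearest points, and Theorem 2 shows that this alone does not make learning hard.

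The function $f$ is due to Asplund (1969). Discs with disjoint circular holes also arise in Banchoff's (1970) study of sets that every circle cuts into at most two pieces, and Lemma 7 is a close relative of that characterization. Hiding one good direction in a sphere packing is familiar from logistic bandits (Dong et al., 2019).

# 3 Application to Reinforcement Learning

We now show that the same classification governs exploration. The lower bound applies to all agents, whether or not they build a model.

## 3.1 Problem Formulation

The MDP has state space $K$, a known reward $R(x,u)\in[0,1]$, a discount factor $\gamma\in[0,1)$, and transitions

$$x_{t+1}\sim P_{M\phi(x_t,u_t)}.$$

The map $\phi$ is known, $\|\phi\|\le1$, and $M$ is as in Definition 1. The agent cannot reset. For $K=\mathbb R^d$, this is the model of Strehl and Littman (2007).

Let $v_{\max}=1/(1-\gamma)$, let $V^*$ be the optimal value function, and let $V_t$ be the agent's expected discounted return from time $t$, given the history. Following Kakade (2003), we count *mistakes*, which are times $t$ with $V_t<V^*(x_t)-\epsilon$.

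## 3.2 Algorithm

The agent works in phases. In each it plans with a frozen model, adding a bonus equal to its certified error.

---

**Algorithm 2** Exploration Among Obstacles

0. Set $\xi=\epsilon(1-\gamma)^2/8$. Initialize $\hat M$ and $\Sigma$ as in Algorithm 1.
1. Begin a phase by freezing $(\bar M,\bar\Sigma)=(\hat M,\Sigma)$. Let $\bar U$ be (2) for the frozen pair, and let $b(x,u)=\psi(\bar U(\phi(x,u)))$.
2. With $V(x)=\max_uQ(x,u)$, solve
$$Q(x,u)=R(x,u)+\gamma\min\big\{v_{\max},\ E_{y\sim P_{\bar M\phi(x,u)}}V(y)+b(x,u)v_{\max}\big\}.$$
3. Take an action $u_t$ maximizing $Q(x_t,\cdot)$. If $b_t:=b(x_t,u_t)>\xi$, call UPDATE$(\phi(x_t,u_t),x_{t+1})$.
4. If $\det\Sigma>2\det\bar\Sigma$, go to line 1. Otherwise go to line 3.

---

**Theorem 3** *Let $K$ be thick.*

*(a) For suitable $\eta$, with probability at least $1-\delta$, the number of mistakes of Algorithm 2 is*

$$\tilde O\left(\frac{D^2}{\epsilon^2(1-\gamma)^4}+\frac{D^2S^2}{\epsilon(1-\gamma)^2}\right).$$

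*Here $S^2=O(1)$ if $K$ is perforated or axial, and $S^2=O(\sigma^{-4})$ always.*

*(b) Let $K$ be forked, $B\ge B_0$, $\sigma\le\sigma_0$, $n\ge3$, $\gamma=1/2$ and $\epsilon=1/8$. There are a finite action set, a feature map and a reward such that every agent, for some $M$, makes at least $cT(n,\sigma)$ mistakes with probability at least $3/4$.*

For $n=\lceil L\rceil$, the cost of every thick forked region is therefore $\sigma^{-4}$ up to logarithmic factors. By Theorem 2(d), this covers every thick planar region that is not perforated.

## 3.3 Analysis

**Proof:** (of Theorem 3(a)) Let $\kappa=600/\xi+9600S^2$. Apply Lemma 2 with confidence parameter $\delta/2$ and the least $m$ such that $m\xi>\kappa\Gamma$.

**Step 1** We bound the total bonus on the event of Lemma 2. Consider one of the first $m$ updates, and let $\bar U^*$ be $U^*$ computed with $\bar\Sigma$. Before the update, $\bar\Sigma\preceq\Sigma$ and $\det\Sigma\le2\det\bar\Sigma$. Hence $\Sigma\preceq2\bar\Sigma$ and $\bar U^*\le2U^*$.

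Suppose $\bar U^*<1/(48S^2)$. Lemma 1, centered at the true mean, bounds the divergence from a pair of true outputs to a pair of frozen-model outputs by $24\bar U^*$. For densities $p,p'$ and a function $F\in[0,1]$,

$$E_{p'}F\le2E_pF+2\int(\sqrt p-\sqrt{p'})^2\le2E_pF+2\,\mathrm{KL}(p\|p').$$

Thus $\bar U\le50\bar U^*\le100U^*$. If instead $\bar U^*\ge1/(48S^2)$, then $\psi(100U^*)=1$. In both cases,

$$b_t\le\psi(100U^*)\le b_t/2+300U^*/b_t+4800S^2U^*.$$

Since $b_t>\xi$, we get $b_t\le\kappa U^*$. The bonuses at these updates sum to at most $\kappa\Gamma$, so fewer than $m$ updates ever occur. At most $2D\iota$ phases end. Consequently the variables

$$z_t=2b_t\mathbf 1\{b_t>\xi\}+\mathbf 1\{\text{a phase ends at time }t\}\in[0,3]$$

sum to at most $3\kappa\Gamma$.

**Step 2** Consider any history at which $\|M-\bar M\|_{\bar\Sigma}\le1$. By Lemma 1, $b$ bounds the TV error of the frozen model at every state-action pair. With the expectation taken under the true dynamics,

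$$0\le Q(x,u)-R(x,u)-\gamma EV(y)\le2b(x,u)v_{\max}.$$

The left inequality gives $V\ge V^*$. Iterate the right one along the agent's path, until the phase ends or $H=\lceil v_{\max}\ln(4v_{\max}/\epsilon)\rceil$ steps have passed. This yields

$$V^*(x_t)-V_t\le2\xi v_{\max}^2+\gamma^Hv_{\max}+v_{\max}E\Big[\sum_{j=0}^{H-1}z_{t+j}\Bigm|\text{history}\Big].$$

The first two terms total at most $\epsilon/2$. At a mistake, the conditional expectation therefore exceeds $\epsilon(1-\gamma)/2$.

**Step 3** For each residue of $t$ modulo $H$, the blocks $\sum_{j<H}z_{t+j}$ are disjoint and lie in $[0,3H]$. Apply (3) to each residue, after rescaling, with $\delta'=\delta/(2H)$. Together with Step 1, this shows that with probability at least $1-\delta$ the number of mistakes is at most

$$\frac{12H\big(\kappa\Gamma+H\ln(2H/\delta)\big)}{\epsilon(1-\gamma)}.\qquad\square$$

**Proof:** (of Theorem 3(b)) Use the construction for Theorem 2(c), with actions $1,\dots,N$, features $\phi(x,j)=\phi_j$ and reward $\mathbf 1\{x\in G\}$. Under $M_i$, action $i$ leads to $G$ with probability at least $7/8$, and every other action does so with probability at most $1/8$. Transitions do not depend on the state, so every other action loses at least $3/8$ in value. A time at which $i$ has conditional probability at most $1/2$ is therefore a mistake.

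Call an action *touched* if, during the first $k$ steps, it is played or has conditional probability above $1/2$. At most $2k\le N/8$ actions are touched. So some $i$ is touched with probability at most $1/8$ under $M_0$.

Consider the environment that follows $M_i$ on all actions except $i$, and follows $M_0$ on $i$. By (9), the chain rule and Pinsker's inequality, its first $k$ steps are within $1/8$ in TV of those under $M_0$. It also agrees with $M_i$ until $i$ is played. Under $M_i$, action $i$ is thus untouched with probability at least $3/4$, and then all $k$ steps are mistakes. $\square$

## 3.4 The Planning Assumption

Like Strehl and Littman (2007), we count samples and assume that the internal model is solved exactly. The equation in line 2 is a $\gamma$-contraction. We assume that its maxima are attained by a measurable policy. This is automatic for finite action sets, and our upper bounds do not depend on the number of actions.

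## 3.5 Related Work

The bounds of Kakade et al. (2020) are logarithmic in $1/\sigma$ for $K=\mathbb R^d$. Theorem 3 identifies exactly the thick planar regions for which polylogarithmic dependence survives.

Our model belongs to the exponential-family MDPs of Chowdhury et al. (2021). Their bounds depend polynomially on the extreme eigenvalues of the covariance of the sufficient statistic. The ratio of these eigenvalues is of order $\sigma^{-2}$ even against a flat wall, so it does not distinguish a disc from an ellipse. The score-matching method of Li et al. (2022) requires the density to vanish at the boundary, which excludes truncated normals. Replanning when a determinant doubles is due to Abbasi-Yadkori et al. (2011).

## Conclusion

For linear dynamics confined to a thick planar region, convex outer walls and disjoint circular obstacles are free, and every other shape costs $\sigma^{-4}$ in the worst case. In higher dimensions we have settled the forked and axial regions, including all ellipsoidal obstacles, but a full classification remains open. Our lower bound matches the upper bound only when the number of features grows like $\ln(1/\sigma)$, and the exact exponent for a fixed number of features is unknown. It would also be interesting to classify regions under other contact rules, such as reflection.
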